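\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{THEO}{Theorem}
\newtheorem{LEMM}{Lemma}
\newtheorem*{REMA}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xh}{\widehat{\mathbf{x}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Staircase of Wiener Filters: $\ell_\infty$-Norm Error in Regular Linear Mixing Systems of Large Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\x\in\mathbb{R}^N$ have independent entries from a finite Gaussian mixture, and let it be observed as $\mathbf{y=\Phi x+z}$ in white Gaussian noise. Tan, Baron, and Dai showed that, when $\mathbf\Phi$ is the identity, the Wiener filter of the widest mixture component asymptotically minimizes the mean $\ell_\infty$-norm error. They proposed using the same filter after decoupling a sparse $\mathbf\Phi$ into parallel Gaussian channels. We determine how far this proposal can be improved for regular matrices with nonzero entries $\pm\Gamma^{-1/2}$, as the row degree $\Gamma$ and the girth tend to infinity. When Tanaka's equation has a unique fixed point, the optimal error divided by $\sqrt{\ln N}$ is a staircase in $\Gamma$, whose steps are separated by the scales $\Gamma\asymp(\ln N)^{1/(2t)}$, $t=1,2,\ldots$. We compute every step, and for symmetric inputs every transition between steps. The $t$-th step is attained by belief propagation followed by $t$ Wiener filters. The first step, $\Gamma\gg\sqrt{\ln N}$, agrees with decoupling. For zero-mean Bernoulli-Gaussian inputs, no estimator reaches the decoupled value on any later step. We also compute the error of a single Wiener filter applied after relaxed belief propagation with state evolution variances, and show that it can exceed the optimum by an arbitrarily large factor.
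\end{abstract}

\section{Introduction}
\subsection{Motivation}
The decoupling principle states that a typical input of a large linear mixing system is effectively seen through a scalar Gaussian channel. Results for parallel Gaussian channels therefore carry over to linear mixing when the error is an average over components. Tan, Baron, and Dai~\cite{TBD} studied the largest error instead. For Gaussian mixture inputs in parallel channels, they found that only the widest component matters, so that a Wiener filter is asymptotically optimal. They then remarked that filtering the decoupled outputs of a sparse system should be optimal as well; see also~\cite[Claim~1]{TBD13}.

The largest of $N$ errors, however, is set by events of probability about $1/N$, which decoupling does not describe. On such an event the neighbors of an input may also lie in the tail of the widest component, and so may their neighbors. We show that the number of generations over which this happens determines the optimal error.

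\subsection{Problem setting}
The inputs $x_1,\ldots,x_N$ are independent copies of a random variable $X$ with the fixed law
\[
P_X=\sum_{k=1}^K s_k\,\cN(\mu_k,\sigma_k^2),\qquad s_k>0,\qquad \sigma\triangleq\sigma_1=\max_k\sigma_k>0.
\]
The other variances may vanish, so Bernoulli-Gaussian inputs are included. The input is {\em symmetric} if $X$ and $-X$ have the same law. We observe
\[
\mathbf{y=\Phi x+z},\qquad \mathbf z\sim\cN(0,\sigma_z^2\mathbf I_M),\qquad\sigma_z>0,
\]
with $\mathbf z$ independent of $\x$. The known matrices $\mathbf\Phi\in\mathbb R^{M\times N}$ satisfy the following assumptions throughout.
\begin{itemize}
\item Every row has $\Gamma$ nonzeros and every column has $d$. They equal $\pm\Gamma^{-1/2}$, with arbitrary signs.
\item As $N\to\infty$, we have $\Gamma\to\infty$ and $M/N=d/\Gamma\to\beta\in(0,\infty)$.
\item The girth of the bipartite graph of nonzeros tends to infinity.
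\end{itemize}
This is a regular, locally tree-like large-sparse-limit, as in~\cite{Rangan}. Graphs of girth at least $g$ exist with $\ln N=O(g\ln\Gamma)$~\cite{Gallager,FLSUW}, and disjoint copies increase $N$, so all the regimes below occur. The remark in~\cite{TBD} refers to matrices with independent entries. For $\Gamma=o(\ln N)$ those have $N^{1-o(1)}$ empty columns, a trivial obstruction that regularity removes.

We measure an estimator $\xh(\mathbf y)$ by its normalized mean $\ell_\infty$-norm error,
\[
\cE_N(\xh)=\frac{\left(E\|\xh-\x\|_\infty\right)^2}{2\ln N},\qquad \cE_N^*=\inf_{\xh}\cE_N(\xh).
\]
In this normalization the estimate $\xh=\mathbf 0$ has limiting error $\sigma^2$. By~\cite{TBD}, parallel Gaussian channels with noise variance $\tau$ have optimal limiting error $\sigma^2\tau/(\sigma^2+\tau)$.

\subsection{Related work}
Decoupling for sparse systems was established by Montanari and Tse~\cite{MT}, Guo and Wang~\cite{GW}, and Rangan~\cite{Rangan}. They bound the mean squared error between the extreme fixed points of Tanaka's equation~\cite{Tanaka}, using belief propagation (BP) on one side and a genie on the other. The fixed point for linear receivers is due to Tse and Hanly~\cite{TH}. For the $\ell_\infty$-norm error, Baron et al.~\cite{BSB} gave a guarantee for two-component mixtures and sparse matrices with a logarithmic factor in the number of measurements, and Lounici~\cite{Lounici} obtained rates for the Lasso. More recent work describes individual entries of message passing iterates for dense random matrices~\cite{BHX,Han}. These works do not determine the optimal mean $\ell_\infty$-norm error.

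We borrow three further ideas. Vectors that alternate in sign and decay along a tree were used by Guruswami et al.~\cite{GMM}, who credit a related construction to Alon, to obtain near-kernel vectors of sparse matrices. The duality between a hardest pair of signals and a linear estimator is classical~\cite{Donoho}. Refining a coarse estimate locally, up to a Chernoff-type exponent, is familiar from community detection~\cite{AS}.

\subsection{Contributions}
Under the assumptions above, we prove a lower bound for all estimators and an upper bound for a cascade of Wiener filters. The bounds match when Tanaka's equation has one fixed point. If the input is also symmetric, they give the limit of $\cE_N^*$ for every growth rate of $\Gamma$, after passing to a subsequence. We also find the exact error of the single Wiener filter applied after relaxed BP with state evolution variances.

Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conc} discusses their scope.

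\section{Main Results}\label{sec:main}
Let $Q=X+\sqrt\tau Z$, where $Z$ is an independent standard Gaussian, and let $\mmse(\tau)=E[\Var(X|Q)]$. If the interfering inputs are known up to errors of variance $v$, the effective noise variance and the corresponding Wiener gain are
\[
\tau(v)=\frac{\sigma_z^2+v}{\beta},\qquad c(v)=\frac{\sigma^2}{\sigma^2+\tau(v)}.
\]
Our results involve two increasing maps,
\[
S(v)=\mmse(\tau(v)),\qquad F(v)=\left(\frac1{\sigma^2}+\frac{\beta}{\sigma_z^2+v}\right)^{-1},
\]
whose iterates we denote by superscripts. Tanaka's equation is $m=S(m)$. Its smallest and largest solutions are $m_-=\lim_nS^n(0)>0$ and $m_+=\lim_n\overline m_n$, where $\overline m_n=S^n(\Var X)$. The map $F$ is strictly concave and takes values in $(0,\sigma^2)$, so its iterates converge to a unique fixed point $v_\infty$. This is the Tse--Hanly fixed point for inputs of variance $\sigma^2$.

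When $m_-=m_+=m$, decoupling together with~\cite{TBD} predicts $\cE_N^*\to F(m)$. The true limit is an iterate of $F$.

\begin{THEO}\label{thm:steps}
(a) Fix an integer $t\ge1$, and suppose that
\begin{equation}\label{eq:step}
\Gamma^{2t-2}=o(\ln N)\quad\text{and}\quad\ln N=o(\Gamma^{2t}).
\end{equation}
Then
\[
F^t(m_-)\le\liminf_{N\to\infty}\cE_N^*\le\limsup_{N\to\infty}\cE_N^*\le F^t(m_+).
\]
In particular, $\cE_N^*\to F^t(m)$ if Tanaka's equation has a unique solution $m$.

(b) If $\Gamma^{t}=o(\ln N)$ for every $t$, then $\cE_N^*\to v_\infty$, however many solutions Tanaka's equation has.
\end{THEO}

Theorem~\ref{thm:steps} is proved in Section~\ref{sec:pf1}. The idea is that a change of order $\sqrt{\ln N}$ in one input can be hidden by changes of order $\sqrt{\ln N}/\Gamma^k$ in its $k$-th generation of neighbors. Under~\eqref{eq:step}, generations $0,\ldots,t-1$ move far into the tail and behave like the widest Gaussian component. Each of them contributes one application of $F$. Generation $t$ barely moves, and contributes its usual posterior variance $m$.

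Suppose that $m$ is unique. If $\Var X<\sigma^2$, as for zero-mean Bernoulli-Gaussian inputs, comparison with the best linear estimator gives $m<F(m)$. Each step is then strictly higher than the previous one, and no estimator reaches the decoupled value for $t\ge2$. For $\frac12\cN(-1,\sigma^2)+\frac12\cN(1,\sigma^2)$ with small $\sigma$ we have $F(m)<\sigma^2<m$. The staircase then descends, and the decoupled value can be beaten. A sufficient condition for uniqueness is $\beta E[X^4]<\sigma_z^4$, because $S'(v)=E[\Var(X|Q)^2]/(\beta\tau(v)^2)$~\cite{GWSV}.

All our estimators pass messages along the edges of the graph. Starting from $\widehat x^{(0)}_{j\to a}=E[X]$, round $n$ applies a scalar function $g_n$:
\begin{equation}\label{eq:mp}
q^{(n)}_{j\to a}=\frac{\Gamma}{d-1}\sum_{b\ne a}\Phi_{bj}\Big(y_b-\sum_{l\ne j}\Phi_{bl}\widehat x^{(n-1)}_{l\to b}\Big),\qquad
\widehat x^{(n)}_{j\to a}=g_n(q^{(n)}_{j\to a})-E\big[g_n(q^{(n)}_{j\to a})-x_j\big].
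\end{equation}
The last round sums over all $b$, with $d$ in place of $d-1$, and outputs $\widehat x_j$. The centering constant vanishes for symmetric inputs and odd functions. By {\em relaxed BP} we mean the choice $g_n(q)=E[X|Q=q]$ at the state evolution variance $\overline\tau_n=\tau(\overline m_{n-1})$.

The upper bound in Theorem~\ref{thm:steps}(a) is approached, as $T\to\infty$, by $T$ rounds of relaxed BP followed by $t$ linear rounds with gains
\begin{equation}\label{eq:gains}
c(\overline m_T),\quad c(F(\overline m_T)),\quad\ldots,\quad c(F^{t-1}(\overline m_T)).
\end{equation}
The proposal of~\cite{TBD,TBD13} corresponds to a single linear round with gain $c(m_+)$ after the $T$ rounds of relaxed BP. We call this estimate $\xh_{\rm W}^{(T)}$. (A constant offset in the filter does not affect the limit of $\cE_N$.)

\begin{THEO}\label{thm:single}
Suppose that~\eqref{eq:step} holds, and let $\lambda=c(m_+)^2/\beta$. Then
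\begin{equation}\label{eq:single}
\lim_{T\to\infty}\lim_{N\to\infty}\cE_N\big(\xh_{\rm W}^{(T)}\big)=m_++\big(F(m_+)-m_+\big)\sum_{k=0}^{t-1}\lambda^k .
\end{equation}
If $t\ge2$ and $F(m_+)\ne m_+$, this is strictly larger than $F^t(m_+)$, so the single Wiener filter is suboptimal. If $\Var X<\sigma^2$ and $\lambda\ge1$, it tends to infinity with $t$, whereas $F^t(m_+)<\sigma^2$.
\end{THEO}

Theorem~\ref{thm:single} is proved in Section~\ref{sec:pf2}. For an example, take a zero-mean Bernoulli-Gaussian input with $s_1=0.05$ and $\sigma=1$, and let $\beta=0.3$ and $\sigma_z^2=5\cdot10^{-4}$. Since $m_+\le0.05$, we have $F(m_+)<0.145$ and $\lambda>2.44$. The right side of~\eqref{eq:single} is at least $\sigma_z^2(\lambda+\cdots+\lambda^t)$. Hence for $t\ge8$ the single Wiener filter is worse than the estimate $\mathbf0$.

The decoupled value can also be too optimistic by any factor. The equation $v_\infty=F(v_\infty)$ implies $v_\infty\ge(1-\beta)\sigma^2$, while $F(m_+)\le(\sigma_z^2+\Var X)/\beta$. For fixed $\beta<1$ and zero-mean Bernoulli-Gaussian inputs, $v_\infty/F(m_+)$ therefore diverges as $s_1,\sigma_z\to0$.

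We turn to the transitions between steps, where generation $t$ moves by a constant amount and the whole shape of the mixture matters. Let $f_\tau$ be the density of $Q$, and define
\[
\Psi(h)=\frac{\tau h^2}{2}+\ln\int\sqrt{f_\tau(q+\tau h)f_\tau(q-\tau h)}\,dq,\qquad
\Lambda_\kappa(p)=\frac{\Psi(\sqrt\kappa\,p)}{\kappa}\quad(\kappa>0).
\]
Set $\Lambda_0(p)=\mmse(\tau)p^2/2$ and $I_\kappa(u)=\sup_p\{pu-\Lambda_\kappa(p)\}$. For $\mathbf u=(u_0,\ldots,u_t)$, let
\begin{equation}\label{eq:J}
J(\mathbf u)=\sum_{k=0}^{t-1}\left[\frac{u_k^2}{2\sigma^2}+\frac{(\sqrt\beta\,u_k-u_{k+1})^2}{2\sigma_z^2}\right]+I_\kappa(u_t).
\end{equation}

\begin{THEO}\label{thm:window}
Suppose that the input is symmetric, that Tanaka's equation has a unique solution $m$, and that $\ln N/(d\Gamma)^t\to\kappa\in(0,\infty)$ for an integer $t\ge1$. Then, with $\tau=\tau(m)$,
\[
\lim_{N\to\infty}\cE_N^*=\frac12\Big(\max\{u_0:J(\mathbf u)\le1\}\Big)^2.
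\]
This value tends to $F^t(m)$ as $\kappa\to0$, and to $F^{t+1}(m)$ as $\kappa\to\infty$.
\end{THEO}

Theorem~\ref{thm:window} is proved in Section~\ref{sec:pf3}.

\begin{REMA}
Every admissible sequence of matrices has a subsequence in one of the degree regimes of Theorems~\ref{thm:steps} and~\ref{thm:window}. The analysis of relaxed BP in~\cite{Rangan} lets $N$ grow before the degree does, which is closest to Theorem~\ref{thm:steps}(b). In that regime linear estimators approach the optimum, and the only feature of the mixture that matters is its largest variance.
\end{REMA}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:steps}}\label{sec:pf1}
Write $L=\ln N$ and $D=d\Gamma\asymp\Gamma^2$. To serve all three theorems, we state two lemmas under the condition
\begin{equation}\label{eq:R}
D^{t-1}=o(L),\qquad L/D^t\to\kappa\in[0,\infty),\qquad\text{the input is symmetric if }\kappa>0.
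\end{equation}
The case $\kappa=0$ is~\eqref{eq:step}. Depths and numbers of rounds stay fixed as $N\to\infty$.

{\bf Trees:} For large $N$, the ball of any fixed radius around an input $i$ is a tree. Let $V_k$ be the set of inputs at distance $2k$ from $i$, and $W_k$ the set of measurements at distance $2k+1$. Then $|V_k|\sim D^k$ and $|W_k|\sim dD^k$. Since $|V_k|\le N$ for every $k$, we have $D=N^{o(1)}$. A greedy choice therefore gives $N^{1-o(1)}$ inputs with disjoint balls of any fixed radius.

Working down from the root, we change the signs of inputs and measurements so that a measurement $a$ with parent $j$ reads
\begin{equation}\label{eq:gauge}
y_a=\Gamma^{-1/2}\Big(x_j-\sum_{l\text{ child of }a}x_l\Big)+z_a .
\end{equation}
At some nodes this reflects $P_X$ and replaces $g(q)$ by $-g(-q)$. It leaves $\sigma$, $\mmse$, and $\Psi$ unchanged. The symbols $X$, $P_X$, and $\mu_1$ refer to the law at the node under discussion. Our arguments apply to any sequence of nodes and signs, so all limits are uniform in them.

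{\bf The scalar channel:} Let $\eta_0(q)=E[X|Q=q]$. This is a weighted average of the Wiener filters of the components. The weights of the components with $\sigma_k<\sigma$ decay like a Gaussian in $q$, and hence
\begin{equation}\label{eq:slope}
\eta_0(q)-\frac{\sigma^2}{\sigma^2+\tau}\,q\quad\text{is bounded.}
\end{equation}
Completing the square gives
\[
H_q(h)\triangleq\ln E[e^{hX}|Q=q]=hq+\frac{\tau h^2}2+\ln\frac{f_\tau(q+\tau h)}{f_\tau(q)},\qquad H_q'(h)=\eta_0(q+\tau h).
\]
For $h>0$ define $\eta_h(q)=(H_q(h)-H_q(-h))/(2h)$. It is the average of $\eta_0$ over $[q-\tau h,q+\tau h]$, so it is continuous and grows at most linearly. Moreover,
\begin{equation}\label{eq:Psi}
E\,e^{\pm h(X-\eta_h(Q))}=E\,e^{(H_Q(h)+H_Q(-h))/2}=e^{\Psi(h)}.
\end{equation}
Each $H_q$ is strictly convex, so H\"older's inequality shows that the even function $\Psi$ is strictly convex. By dominated convergence, $\Psi$ is smooth in $h$, both $\Psi$ and $\Psi'$ are continuous in $\tau$, and $\Psi''(0)=\mmse(\tau)$. Since $\ln f_\tau(q)=-q^2/(2\sigma^2+2\tau)+O(1+|q|)$, we also have
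\begin{equation}\label{eq:Psilarge}
\Psi(h)=\frac{\sigma^2\tau}{\sigma^2+\tau}\cdot\frac{h^2}2+O(1+|h|).
\end{equation}
Thus $\Lambda_\kappa'$ is an increasing odd bijection of $\mathbb R$, and $I_\kappa'$ is its inverse.

{\bf Two lemmas:} Given gains $c_0,\ldots,c_{t-1}\ge0$, put
\[
b_k=\prod_{l<k}\frac{c_l}{\sqrt\beta},\qquad A=\sum_{k=0}^{t-1}\left[\sigma^2(1-c_k)^2b_k^2+\sigma_z^2b_{k+1}^2\right].
\]

\begin{LEMM}\label{lem:mgf}
Assume~\eqref{eq:R}, and fix $T\ge1$ and $h\ge0$. Let $\xh$ be produced by $T-1$ rounds of relaxed BP, one round with the function $\eta_h$ at variance $\overline\tau_T$, and then $t$ rounds with functions at bounded distance from $c_{t-1}q,\ldots,c_0q$, in this order. Let $\zeta=X-\eta_h(Q)$ at variance $\overline\tau_T$. For every real $\theta$, uniformly in $i$,
\[
\frac1L\ln E\,e^{\theta\sqrt L(x_i-\widehat x_i)}\to\Omega(\theta)\triangleq\frac{A\theta^2}2+
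\begin{cases}\frac12\theta^2b_t^2\Var\zeta,&\kappa=0,\\[2pt]
\kappa^{-1}\ln E\,e^{\sqrt\kappa\,\theta b_t\zeta},&\kappa>0.\end{cases}
\]
If $c_{t-1}=0$, the limit is $A\theta^2/2$ under the sole condition $D^{t-1}=o(L)$.
\end{LEMM}

\begin{LEMM}\label{lem:lower}
Assume~\eqref{eq:R}, and define $J$ with $\tau=\tau(m_-)$. If $u_0>0$, $u_t\ge0$, and $J(\mathbf u)<1$, then every sequence of estimators satisfies
\[
\Pr\big(\|\xh-\x\|_\infty\ge u_0\sqrt L\big)\to1.
\]
If $u_t=0$, so that the last term of $J$ vanishes, this holds under the sole condition $D^{t-1}=o(L)$.
\end{LEMM}

The lemmas are proved in Sections~\ref{sec:pfmgf} and~\ref{sec:pflower}.

{\bf Upper bound:} The function $\Omega$ is even. For $\theta>0$, Jensen's inequality and Lemma~\ref{lem:mgf} give
\begin{equation}\label{eq:max}
\frac{E\|\xh-\x\|_\infty}{\sqrt L}\le\frac1{\theta L}\ln\sum_{i,\pm}E\,e^{\pm\theta\sqrt L(x_i-\widehat x_i)}\to\frac{1+\Omega(\theta)}{\theta}.
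\end{equation}
If $\Omega(\theta)=w\theta^2/2$, the choice $\theta=\sqrt{2/w}$ yields $\limsup\cE_N(\xh)\le w$. Define the affine maps
\[
G_c(v)=(1-c)^2\sigma^2+c^2\tau(v).
\]
Then $\min_cG_c(v)=F(v)$, attained at $c=c(v)$, and
\begin{equation}\label{eq:compose}
A+b_t^2v=G_{c_0}\circ\cdots\circ G_{c_{t-1}}(v).
\end{equation}
Take $h=0$, so that $\Var\zeta=\overline m_T$, and use the gains~\eqref{eq:gains}. Then $w=F^t(\overline m_T)$, which tends to $F^t(m_+)$ as $T\to\infty$.

{\bf Lower bound:} For $\kappa=0$ we have $I_0(u)=u^2/(2m_-)$. For $u\ge0$ and $v>0$,
\begin{equation}\label{eq:dp}
\min_{u'}\left\{\frac{u^2}{2\sigma^2}+\frac{(\sqrt\beta\,u-u')^2}{2\sigma_z^2}+\frac{u'^2}{2v}\right\}=\frac{u^2}{2F(v)},
\end{equation}
and the minimizer is nonnegative. Applying this $t$ times shows that the minimum of $J$ for given $u_0$ is $u_0^2/(2F^t(m_-))$. Lemma~\ref{lem:lower} thus applies to every positive $u_0<\sqrt{2F^t(m_-)}$. This proves part (a).

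{\bf Slowly growing degree:} In part (b), $D^{t-1}=o(L)$ for every $t$. Choose $c_{t-1}=0$ and optimize the other gains in~\eqref{eq:compose}. Since $G_0\equiv\sigma^2$, this gives $\limsup\cE_N^*\le F^{t-1}(\sigma^2)$. Next choose $u_t=0$. The term $k=t-1$ in~\eqref{eq:J} becomes $u_{t-1}^2/(2F(0))$, so~\eqref{eq:dp} and Lemma~\ref{lem:lower} give $\liminf\cE_N^*\ge F^t(0)$. Both bounds tend to $v_\infty$ as $t\to\infty$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:single}}\label{sec:pf2}
{\bf Exact error:} Let $T\ge t$. By~\eqref{eq:slope}, Lemma~\ref{lem:mgf} applies to $\xh_{\rm W}^{(T)}$ with $T+1-t$ in place of $T$, with $h=0$, and with $c_0=c(m_+)$ and $c_k=c(\overline m_{T-k})$ for $1\le k<t$. It gives $\Omega(\theta)=w_T\theta^2/2$, where
\[
w_T=G_{c_0}\circ\cdots\circ G_{c_{t-1}}(\overline m_{T+1-t})>0.
\]
By~\eqref{eq:max}, $\limsup_N\cE_N(\xh_{\rm W}^{(T)})\le w_T$.

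For the converse we use the G\"artner--Ellis theorem~\cite[Theorem~2.3.6]{DZ}: if $L^{-1}\ln Ee^{\theta LY_N}\to w\theta^2/2$ for all real $\theta$, with $w>0$, then $L^{-1}\ln\Pr(Y_N>u)\to-u^2/(2w)$ for $u>0$. Hence each error exceeds $u\sqrt L$ with probability $N^{-u^2/(2w_T)+o(1)}$. Inputs with disjoint balls of radius $2T+2$ have independent errors, and there are $N^{1-o(1)}$ such inputs. If $u^2<2w_T$, one of these errors exceeds $u\sqrt L$ with probability tending to one. Therefore $\cE_N(\xh_{\rm W}^{(T)})\to w_T$.

{\bf Comparison with the optimum:} As $T\to\infty$, $w_T\to G^t(m_+)$, where $G=G_{c(m_+)}$. We have $G(v)=F(m_+)+\lambda(v-m_+)$, and iterating gives~\eqref{eq:single}. The line $G$ is tangent to the strictly concave map $F$ at $m_+$. If $t\ge2$ and $F(m_+)\neq m_+$, then $F^{t-1}(m_+)\ne m_+$ by monotonicity, and so
\[
G^t(m_+)\ge G(F^{t-1}(m_+))>F^t(m_+).
\]
Finally, $\Var X<\sigma^2$ implies $F(m_+)>m_+$, so~\eqref{eq:single} diverges when $\lambda\ge1$. The bound used in the numerical example follows from $G(v)\ge\lambda(v+\sigma_z^2)$.\hfill$\square$

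\subsection{Proof of Theorem~\ref{thm:window}}\label{sec:pf3}
{\bf Lower bound:} The function $J$ is convex, continuously differentiable, and coercive, with $J(\mathbf0)=0$. A maximizer $\mathbf u$ therefore exists and satisfies $u_0>0$, $J(\mathbf u)=1$, and $\nabla J(\mathbf u)=(\theta,0,\ldots,0)$ for some $\theta>0$. Put $p_0=\theta$ and $p_{k+1}=(\sqrt\beta\,u_k-u_{k+1})/\sigma_z^2$. The gradient condition reads
\begin{equation}\label{eq:kkt}
p_k=\frac{u_k}{\sigma^2}+\sqrt\beta\,p_{k+1}\quad(0\le k<t),\qquad p_t=I_\kappa'(u_t).
\end{equation}
By backward induction, all $u_k$ and $p_k$ have the sign of $u_t$, so all are positive. For $0<\rho<1$ we have $J(\rho\mathbf u)\le\rho<1$. Lemma~\ref{lem:lower} gives $\liminf\cE_N^*\ge u_0^2/2$.

{\bf Upper bound:} In Lemma~\ref{lem:mgf}, take $h=\sqrt\kappa\,p_t$ and linear rounds with gains $c_k=\sqrt\beta\,p_{k+1}/p_k$. Then $\theta b_k=p_k$. By~\eqref{eq:Psi}, $\Omega(\theta)\to A\theta^2/2+\Lambda_\kappa(p_t)$ as $T\to\infty$. By~\eqref{eq:kkt},
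\[
A\theta^2=\sum_{k<t}\left[\frac{u_k^2}{\sigma^2}+\sigma_z^2p_{k+1}^2\right]=2\big(1-I_\kappa(u_t)\big).
\]
Using $p_tu_t=I_\kappa(u_t)+\Lambda_\kappa(p_t)$, we obtain
\[
\theta u_0=\langle\nabla J(\mathbf u),\mathbf u\rangle=A\theta^2+p_tu_t=1+\frac{A\theta^2}2+\Lambda_\kappa(p_t).
\]
The bound~\eqref{eq:max} thus tends to $u_0$ as $T\to\infty$.

{\bf Limits in $\kappa$:} As $\kappa\to0$, $\Lambda_\kappa(p)\to mp^2/2$. As $\kappa\to\infty$, $\Lambda_\kappa(p)\to F(m)p^2/2$ by~\eqref{eq:Psilarge}. By convexity, $I_\kappa$ converges locally uniformly to $u^2/(2m)$ and to $u^2/(2F(m))$, respectively. The feasible sets lie in a fixed compact set, and scaling by $\rho<1$ makes feasible points strictly feasible. Hence the maxima converge, and~\eqref{eq:dp} identifies their limits.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:mgf}}\label{sec:pfmgf}
Consider the tree of depth $t+T$ generations around $i$. Let $\widehat x_j$ be the message that $j$ sends toward the root in the computation of $\widehat x_i$, and let $e_j=x_j-\widehat x_j$. A node $j\in V_k$ has $d_k$ children, where $d_0=d$ and $d_k=d-1$ otherwise. By~\eqref{eq:mp} and~\eqref{eq:gauge},
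\begin{equation}\label{eq:q}
q_j=x_j-\frac1{d_k}\sum_{l\text{ grandchild of }j}e_l+\frac{\sqrt\Gamma}{d_k}\sum_{a\text{ child of }j}z_a.
\end{equation}
All the variables on the right are independent, and the $e_l$ are centered.

{\bf The first $T$ rounds:} Suppose that the errors entering round $n\le T$ are uniformly sub-Gaussian, with variances tending to $\overline m_{n-1}$. This holds for $n=1$. By~\eqref{eq:q} and the central limit theorem, $q_j-x_j$ is uniformly sub-Gaussian and converges in law to $\cN(0,\overline\tau_n)$. Since $g_n$ is continuous and grows at most linearly, $e_j$ is uniformly sub-Gaussian and converges in law to the centered version of $X-g_n(Q)$. For $n<T$ its variance tends to $\overline m_n$, which continues the induction. Thus the errors $e_j$, $j\in V_t$, are independent, centered, uniformly sub-Gaussian, and converge in law to $\zeta-E\zeta$.

{\bf The last $t$ rounds:} Let $\alpha_k=\prod_{l<k}c_l/d_l$, so that $\alpha_k\sqrt{|V_k|}\to b_k$. For $j\in V_k$ with $k<t$, we have $Eq_j=Ex_j$, so the centering constant is bounded and $\widehat x_j=c_kq_j+O(1)$. Unrolling~\eqref{eq:q} gives
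\begin{equation}\label{eq:unroll}
e_i=\sum_{k<t}\Big[\alpha_k(1-c_k)\sum_{j\in V_k}x_j-\alpha_{k+1}\sqrt\Gamma\sum_{a\in W_k}z_a\Big]+\alpha_t\sum_{j\in V_t}e_j+r,
\end{equation}
where, deterministically, $|r|=O(\sum_{k<t}\alpha_k|V_k|)=O(D^{(t-1)/2})=o(\sqrt L)$. The other terms are independent. We compute their contributions to $\ln Ee^{\theta\sqrt Le_i}$.

For all real $\nu$, $\ln Ee^{\nu X}=\sigma^2\nu^2/2+O(1+|\nu|)$. The inputs in $V_k$, $k<t$, therefore contribute
\[
\tfrac12L\theta^2\sigma^2(1-c_k)^2b_k^2+o(L)+O\big(D^k+\sqrt{LD^k}\big),
\]
and the last term is $o(L)$. Since $\alpha_{k+1}^2\Gamma|W_k|\to b_{k+1}^2$, the noise in $W_k$ contributes $\frac12L\theta^2\sigma_z^2b_{k+1}^2+o(L)$. These contributions add up to $LA\theta^2/2+o(L)$.

The remaining contribution is $\sum_{j\in V_t}\ln Ee^{\nu e_j}$ with $\nu=\theta\sqrt L\alpha_t$. It vanishes if $c_{t-1}=0$. Under~\eqref{eq:R}, $\nu\to\sqrt\kappa\,\theta b_t$. If $\kappa=0$, each summand is $\nu^2(\Var\zeta+o(1))/2$, and $\nu^2|V_t|/L\to\theta^2b_t^2$. If $\kappa>0$, then $E\zeta=0$ by symmetry, each summand tends to $\ln Ee^{\sqrt\kappa\theta b_t\zeta}$, and $|V_t|/L\to1/\kappa$.\hfill$\square$

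\subsection{Proof of Lemma~\ref{lem:lower}}\label{sec:pflower}
Let $p=I_\kappa'(u_t)\ge0$, so that $u_t=\Lambda_\kappa'(p)$ and $I_\kappa(u_t)=pu_t-\Lambda_\kappa(p)$. For fixed $p$ these quantities are continuous in $\tau$. We may therefore fix a large $T$, replace $\tau$ by $\tau(S^{T-1}(0))$, adjust $u_t$ accordingly, and still have $J(\mathbf u)<1$.

{\bf Reduction to one tree:} Choose $N^{1-o(1)}$ roots with disjoint balls of radius $2(t+T)$. Reveal to the estimator every input except those in generations $0,\ldots,t+T-1$ of these roots. The problem splits into independent problems, one on each tree. Let $\pi_i$ be the least possible probability of an error of at least $u_0\sqrt L$ at root $i$, using the observations of its tree. The roots are conditionally independent given the observations, and each posterior depends only on its own tree. Hence
\[
\Pr\big(\|\xh-\x\|_\infty<u_0\sqrt L\big)\le\prod_i(1-\pi_i).
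\]
It suffices to show that $\pi_i\ge N^{-J(\mathbf u)-o(1)}$.

For an input $j$ in the tree, let $\cY_j$ consist of the measurements and revealed inputs below $j$; if $j$ is revealed, let $\cY_j=x_j$. A {\em configuration} consists of the inputs in $V_0,\ldots,V_{t-1}$, the noise in $W_0,\ldots,W_{t-1}$, and the pairs $(x_j,\cY_j)$ for $j\in V_t$. These are all independent, and they determine the observations. The next lemma is a form of the decoupling principle of~\cite{MT,GW,Rangan}. We prove the version we need in Section~\ref{sec:pflocal}.

\begin{LEMM}\label{lem:local}
Let $j$ be a non-root input that lies $n\ge1$ generations above the revealed ones, and let $Q$ have noise variance $\tau(S^{n-1}(0))$. For any finite family of $P_X$-integrable functions $\phi$,
\[
\big(x_j,(E[\phi(x_j)|\cY_j])_\phi\big)\to\big(X,(E[\phi(X)|Q])_\phi\big)\quad\text{in law}.
\]
In particular, $E[\Var(x_j|\cY_j)]\to S^n(0)$.
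\end{LEMM}

We now construct two random configurations, marked $+$ and $-$, that give exactly the same observations.

{\bf Tilting generation $t$:} If $p=0$, draw $(x_j,\cY_j)$ from its true law for each $j\in V_t$, and set $x_j^+=x_j^-=x_j$. All terms below that involve generation $t$ then vanish. If $p>0$, let $h=p\sqrt{L/D^t}$ when $\kappa=0$, and $h=p\sqrt\kappa$ when $\kappa>0$. Define
\[
H_j(h)=\ln E[e^{hx_j}|\cY_j],\qquad\zeta_j=x_j-\frac{H_j(h)-H_j(-h)}{2h},\qquad\psi_j=\ln Ee^{h\zeta_j}.
\]
By construction, $E[e^{h\zeta_j}|\cY_j]=E[e^{-h\zeta_j}|\cY_j]$. Thus $e^{\pm h\zeta_j-\psi_j}$ are probability densities with respect to the law of $(x_j,\cY_j)$, and they give $\cY_j$ the same marginal. Independently for each $j\in V_t$, draw $\cY_j$ from this marginal. Then draw $x_j^+$ and $x_j^-$ from the two conditional laws, maximally coupled. Let $\zeta_j^\pm$ be the resulting values of $\zeta_j$, and note that $x_j^+-x_j^-=\zeta_j^+-\zeta_j^-$. We claim that
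\begin{equation}\label{eq:tilt}
\psi_j=\frac L{D^t}\big(\Lambda_\kappa(p)+o(1)\big),\qquad
E\zeta_j^\pm=\pm\sqrt{\frac L{D^t}}\big(u_t+o(1)\big),
\end{equation}
\begin{equation}\label{eq:tilt2}
E(\zeta_j^\pm)^2=O(1),\qquad E(x_j^+-x_j^-)^2=O(h).
\end{equation}

For fixed $\nu\ge h$, Jensen's inequality gives $|H_j(\pm h)|/h\le\nu^{-1}\ln E[e^{\nu|x_j|}|\cY_j]$. Under the true law, $\zeta_j$ therefore has uniformly bounded exponential moments of every order. Since $\psi_j\ge0$, this gives the first part of~\eqref{eq:tilt2}. The second part follows from maximality of the coupling:
\[
E(\zeta_j^+-\zeta_j^-)^2\le2E\big[\zeta_j^2\,|e^{h\zeta_j}-e^{-h\zeta_j}|\big]=O(h).
\]

To prove~\eqref{eq:tilt} for $\kappa=0$, note that $h\to0$, and write $\overline x_j=E[x_j|\cY_j]$. For $h\le1$,
\[
0\le H_j(\pm h)\mp h\overline x_j\le h^2E\big[e^{|x_j-\overline x_j|}\,\big|\,\cY_j\big].
\]
Hence $\zeta_j-(x_j-\overline x_j)\to0$ in probability, and $E\zeta_j^2\to\mmse(\tau)$ by Lemma~\ref{lem:local}. From $E\sinh(h\zeta_j)=0$ we get $E\zeta_j=O(h^2)$. Taylor expansion now gives $\psi_j=h^2E\zeta_j^2/2+O(h^3)$ and $E\zeta_j^\pm=\pm hE\zeta_j^2+O(h^2)$, which is~\eqref{eq:tilt}.

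For $\kappa>0$, Lemma~\ref{lem:local} shows that $\zeta_j$ converges in law to the symmetric variable $\zeta=X-\eta_h(Q)$. So $\psi_j\to\Psi(h)$ and $E\zeta_j^\pm\to\pm E[\zeta e^{h\zeta}]/Ee^{h\zeta}$. For every real $h'$,
\[
e^{\Psi(h')}=E\sqrt{E[e^{h'\zeta}|Q]\,E[e^{-h'\zeta}|Q]}\le E\cosh(h'\zeta)=Ee^{h'\zeta},
\]
with equality at $h'=h$. The derivatives of the two sides agree there, so $E[\zeta e^{h\zeta}]/Ee^{h\zeta}=\Psi'(h)=\sqrt\kappa\,u_t$. This proves~\eqref{eq:tilt}.

{\bf Shifting the earlier generations:} For $j\in V_k$ with $k<t$, draw independent $x_j^0\sim\cN(\mu_1,\sigma^2)$, and put
\[
x_j^\pm=x_j^0\pm\Delta_j,\qquad\Delta_j=u_k\sqrt{L/D^k}.
\]
For $a\in W_k$ with $k<t$, draw independent $z_a^0\sim\cN(0,\sigma_z^2)$, and put
\[
z_a^\pm=z_a^0\mp\delta_a,\qquad\delta_a=\tfrac12\big(\mathbf\Phi(\x^+-\x^-)\big)_a .
\]
The two configurations give identical observations, and their roots differ by $2u_0\sqrt L$. By~\eqref{eq:gauge} and~\eqref{eq:tilt},
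\[
E\delta_a=\sqrt{\frac{L}{dD^k}}\big(\sqrt\beta\,u_k-u_{k+1}+o(1)\big),\qquad a\in W_k.
\]
Only the $\delta_a$ with $a\in W_{t-1}$ are random. By~\eqref{eq:tilt2}, each has variance $O(h)$, and these variances sum to $O(dD^{t-1}h)=O(\sqrt{LD^{t-1}})=o(L)$. Therefore
\begin{equation}\label{eq:delta}
\sum_a\delta_a^2=L\sum_{k<t}(\sqrt\beta\,u_k-u_{k+1})^2+o_P(L).
\end{equation}

{\bf Change of measure:} Adjoin $(x_j^-)_{j\in V_t}$ to the $+$ configuration. To a true configuration, adjoin variables drawn from the same kernels, namely the conditional laws of $x_j^-$ given $(x_j^+,\cY_j)$. On this enlarged space each $\delta_a$ is a measurable function. Do the same with the signs exchanged. Since $P_X\ge s_1\cN(\mu_1,\sigma^2)$, the log-density of the $\pm$ law with respect to the true law, evaluated at the $\pm$ configuration, is at most
\[
\xi^\pm=\sum_{k<t}\sum_{j\in V_k}\left[\ln\frac1{s_1}+\frac{\Delta_j^2\pm2\Delta_j(x_j^0-\mu_1)}{2\sigma^2}\right]
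+\sum_a\frac{\delta_a^2\mp2\delta_az_a^0}{2\sigma_z^2}+\sum_{j\in V_t}\big(\pm h\zeta_j^\pm-\psi_j\big).
\]
The terms $\ln(1/s_1)$ add up to $O(D^{t-1})=o(L)$. The terms linear in $x_j^0-\mu_1$ and $z_a^0$ add up to $O_P(\sqrt L)$, because these Gaussians are independent of the $\delta_a$. By~\eqref{eq:tilt} and~\eqref{eq:tilt2}, the last sum has mean $L(I_\kappa(u_t)+o(1))$ and variance $O(h^2D^t)=O(L)$. Together with~\eqref{eq:delta}, this shows that $\xi^\pm/L\to J(\mathbf u)$ in probability.

Fix $\epsilon>0$, and let $B$ be the event that both $\xi^+$ and $\xi^-$ are at most $(J(\mathbf u)+\epsilon)L$. An estimator returns the same value on the two configurations, so it errs by at least $u_0\sqrt L$ on one of them. Changing measure for each sign and adding the two inequalities gives
\[
2\pi_i\ge N^{-J(\mathbf u)-\epsilon}\Pr(B).
\]
Since $\Pr(B)\to1$ and $\epsilon$ is arbitrary, the lemma follows.\hfill$\square$

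\subsection{Proof of Lemma~\ref{lem:local}}\label{sec:pflocal}
The second assertion follows from the first, because fourth moments are bounded. We prove the first by induction on $n$, with the standard argument of local asymptotic normality. Let $v=S^{n-1}(0)$ and $\tau=\tau(v)$. The grandchildren $l$ of $j$ satisfy $E[\Var(x_l|\cY_l)]\to v$; for $n=1$ this holds because they are revealed.

{\bf One measurement:} Let $P_0$ denote the law when $x_j$ is set to zero. For a child $a$ of $j$, let $\cY_a$ consist of $y_a$ and the $\cY_l$ of its children, and put $\gamma_a=E_0[z_a|\cY_a]/\sigma_z^2$. Under $P_0$ the $\gamma_a$ are independent and centered, with bounded fourth moments.

Given the $\cY_l$, the residual $r_a=-\Gamma^{-1/2}\sum_l(x_l-E[x_l|\cY_l])$ is a sum of independent centered terms. Their conditional variances sum to $v+o_P(1)$, and their conditional fourth moments sum to $O_P(1/\Gamma)$. The conditional law of $r_a$ thus converges weakly, in probability, to $\cN(0,v)$. Let $f$ be the conditional density of $r_a+z_a$. Because of the Gaussian convolution, $f$ and $f'$ converge locally uniformly, in probability, to the density of $\cN(0,\sigma_z^2+v)$ and its derivative. Since $\gamma_a=-(f'/f)(r_a+z_a)$, uniform integrability gives $E_0\gamma_a^2\to1/(\sigma_z^2+v)$.

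{\bf The likelihood ratio:} Setting $x_j=u$ has the effect of shifting $z_a$ by $\epsilon=u/\sqrt\Gamma$. The likelihood ratio of $\cY_a$ with respect to $P_0$ is therefore
\[
E_0\left[\left.\exp\left(\frac{\epsilon z_a}{\sigma_z^2}-\frac{\epsilon^2}{2\sigma_z^2}\right)\right|\cY_a\right]=1+\epsilon\gamma_a+\rho_a,\qquad E_0\rho_a=0,\quad E_0\rho_a^2=O(\Gamma^{-2}).
\]
In $P_0$-probability, $\sum_a\rho_a$, $\sum_a\rho_a^2$, and $\max_a|\epsilon\gamma_a|$ tend to zero, and $\Gamma^{-1}\sum_a\gamma_a^2\to1/\tau$. Also, $Z_N=\Gamma^{-1/2}\sum_a\gamma_a$ converges in law to $\cN(0,1/\tau)$. By a quantile coupling with an independent uniform variable, there is a variable $q$ that has law $\cN(0,\tau)$ under $P_0$ and satisfies $\tau Z_N-q\to0$ in probability. Expanding the logarithm, we find that the likelihood ratio $\ell(u)$ of $\cY_j$ satisfies
\[
\ell(u)/\ell_\infty(u)\to1\quad\text{in $P_0$-probability},\qquad\ell_\infty(u)=\exp\left(\frac{uq}\tau-\frac{u^2}{2\tau}\right).
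\]

{\bf The posterior:} Both $\ell(u)$ and $\ell_\infty(u)$ have mean one, and the law of $\ell_\infty(u)$ does not depend on $N$. Hence $E_0|\ell(u)-\ell_\infty(u)|=2E_0(\ell_\infty(u)-\ell(u))_+\to0$. By dominated convergence,
\[
E_0\int|\phi(u)|\,|\ell(u)-\ell_\infty(u)|\,P_X(du)\to0
\]
for every integrable $\phi$. Taking $\phi=1$ shows that the true joint law is within $o(1)$, in total variation, of the law with density $\ell_\infty$ with respect to $P_X\otimes P_0$. Under the latter, $(x_j,q)$ is distributed as $(X,Q)$. For general $\phi$, Bayes' rule gives $E[\phi(x_j)|\cY_j]-E[\phi(X)|Q=q]\to0$ in $P_0$-probability. The same holds under the true law, because $\ell_\infty$ is uniformly integrable.\hfill$\square$

\section{Conclusion}\label{sec:conc}
For Gaussian mixture inputs, Gaussian noise, and regular matrices of growing degree and girth, the widest mixture component controls more than the input at which the largest error occurs. It controls every generation of neighbors that has $o(\ln N)$ members. When Tanaka's equation has a unique solution, one Wiener filter per such generation is asymptotically optimal on each step. The single filter proposed in~\cite{TBD} is then optimal for $\Gamma\gg\sqrt{\ln N}$. For sparser matrices, its version with state evolution variances can lose an arbitrarily large factor.

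The later steps require very large $N$. They are limits on what decoupling can imply about worst case errors, and are not predictions for practical dimensions. Variants of relaxed BP that estimate their variances from the data obey our lower bounds, but Theorem~\ref{thm:single} does not describe them. We have also left open the exact step heights when $m_-<m_+$, the transitions for asymmetric inputs, and non-Gaussian output channels.

\end{document}
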